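# On Points of Hölder Continuity of the Generalised f-Projection Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much continuity the generalized $f$-projection $\pi_S^f$ is guaranteed to have at even one point. Fix a real Banach space $X$ with any norm, a continuous convex function $f$, and a concave modulus $\omega$. Put $\psi(t)=t\omega^{-1}(t)$. If $X$ has an equivalent norm with modulus of convexity at least $\psi(ct)$ for some $c>0$, then for every nonempty closed $S$ the operator $\pi_S^f$ has modulus $\omega$ at each point of a dense set. Otherwise, for a Baire typical compact set $S$, it has this modulus at no point. The negative conclusion also holds for typical compact *convex* sets in two cases: when $X$ is not superreflexive, and when $X$ contains the spaces $\ell_p^N$ uniformly, $2<p<\infty$, and $\liminf_{t\to0}\omega(t)t^{-1/(p-1)}=0$. If $X$ is strictly convex, these projections are single-valued and continuous everywhere. In particular, on infinite-dimensional $L_p$, $2<p<\infty$, the pointwise exponent $1/(p-1)$ cannot be improved by any renorming or any continuous convex $f$.

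**2020 Mathematics Subject Classifications:** 49J52, 46B20, 41A65

**Key Words and Phrases:** generalized $f$-projection, pointwise Hölder continuity, superreflexivity, Baire category

## 1. Introduction

The generalized projection $\pi_S$ is due to Alber [1]. Li [2] studied it in reflexive spaces, and Wu and Huang [3] added a function $f$ to obtain $\pi_S^f$. Nonconvex sets were treated by Bounkhel [4, 6] and by Bounkhel and Bachar [5], who obtained dense existence and criteria for continuity. Al Tane and Lee [7, Theorem 1] related the continuity of $\pi_S^f$ on an open set to the differentiability of the value function $M_{f,S}$. Their abstract announces local Lipschitz continuity of $\pi_S^f$, although the estimate they prove [7, Lemma 3] concerns $M_{f,S}$.

For the operator itself, a local Lipschitz bound already fails when $S$ has two points. One may still hope for a Lipschitz or Hölder bound at *some* point, especially when the equivalent conditions of [7, Theorem 1] hold. One may also hope to secure such a bound by a good choice of the norm or of $f$. This work finds the limits of both hopes.

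In Section 3 we fix an arbitrary norm and an arbitrary continuous convex $f$. Theorem 1 identifies exactly the moduli that are attained at some point for every compact set. The answer depends only on the isomorphism class of $X$. For example, every compact set has a point of Lipschitz continuity if and only if $X$ has an equivalent 2-uniformly convex norm.

In Section 4 we treat compact convex sets. Theorem 2 shows that no modulus is guaranteed in a space that is not superreflexive. It also shows that uniform copies of $\ell_p^N$, $p>2$, limit the pointwise exponent to $1/(p-1)$. This gives the critical exponent in every infinite-dimensional UMD space. It also gives projections that satisfy all five conditions of [7, Theorem 1] on the whole dual space and are Hölder continuous at no point. For convex sets in a general superreflexive space we do not obtain an exact characterization.

The closest earlier work concerns Lipschitz smooth points of convex functions. Fabian [8] studied the spaces in which such points are always dense. Related results and examples are due to Borwein and Preiss [9], Borwein and Noll [10], and Matoušková and Zajíček [11]. Our positive result, Lemma 3, is a variational argument of this known kind. The link between stability and growth in Lemma 1 is also familiar (see [12]).

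The new results are the negative ones. A counterexample about general convex functions may be chosen freely. Here the norm and $f$ are prescribed and only the set may vary, and Example 1 shows that the prescribed data can create points of stability at a dense set of locations. We overcome this by a nonlinear change of coordinates for nonconvex sets. For convex sets we flatten a whole family of convex functions at once. We borrow the construction of uniformly convex functions from trees from Enflo [13] and Pisier [14], and the passage from functions to norms from [15, 16]. Lemma 6 is a relative of the stabilization principles in [17].

## 2. Mathematical Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $\mathbb B$. We write $\mathcal K$ for the nonempty compact subsets of $X$ and $\mathcal C$ for the convex members of $\mathcal K$. Both are complete in the Hausdorff metric. A property holds for a *typical* set if it holds on a dense $G_\delta$ subset.

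**Definition 1.** For $f:X\to\mathbb R\cup\{\infty\}$ and a nonempty closed set $S$, let
$$V^f(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2+f(x),\qquad M_{f,S}(x^*)=\inf_{s\in S}V^f(x^*,s),$$
and let $\pi_S^f(x^*)$ be the set of points of $S$ at which the infimum is attained.

We put
$$g=\tfrac12(\|\cdot\|^2+f),\qquad G_{x^*}=g-x^*.$$
Then $\pi_S^f(x^*)$ is the set of minimizers of $G_{x^*}$ on $S$.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. We always write $\psi(t)=t\omega^{-1}(t)$. Since $\omega^{-1}$ is convex,
$$\psi(\lambda t)\le\lambda^2\psi(t)\qquad(0\le\lambda\le1,\ t\ge0).\tag{1}$$
We use (1) freely to move positive constants inside $\psi$.

**Definition 2.** The operator $\pi_S^f$ is *$\omega$-continuous at $x^*$* if $\pi_S^f(x^*)=\{x\}$ and there are $C,r>0$ such that
$$\|s-x\|\le C\omega(\|y^*-x^*\|)\quad\text{whenever }\|y^*-x^*\|\le r\text{ and }s\in\pi_S^f(y^*).$$
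For compact $S$ and continuous $f$, it is *nowhere $\omega$-continuous* if
$$\limsup_{y^*\to x^*}\frac{\operatorname{dist}(x,\pi_S^f(y^*))}{\omega(\|y^*-x^*\|)}=\infty\quad\text{for all }x^*\in X^*\text{ and }x\in\pi_S^f(x^*).$$

The second property says that no selection of $\pi_S^f$ has modulus $\omega$ at any point. When $\omega(t)=t^\alpha$, $0<\alpha\le1$, we say *$\alpha$-Hölder* in place of $\omega$-continuous.

**Definition 3.** The space $X$ is *$\omega$-convexifiable* if there are an equivalent norm $|\cdot|$ and $c>0$ such that
$$1-\left|\frac{a+b}2\right|\ge\psi(c|a-b|)\qquad(|a|,|b|\le1).$$

For $\omega(t)=t^{1/(q-1)}$, $q\geq 2$, we have $\psi(t)=t^q$. The definition then asks for an equivalent $q$-uniformly convex norm.

We need the following known results.

(i) *Stegall's principle* [18, Chapter 5]. Let $X$ be reflexive, and let $F$ be proper, lower semicontinuous and bounded below, with $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $F-v^*$ attains its minimum for some $v^*$ of arbitrarily small norm.

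(ii) *James' theorem* [19]. Call $x_1,\dots,x_N\in\mathbb B$ *separated* if
$$\operatorname{dist}\big(\operatorname{co}\{x_i:i\le j\},\operatorname{co}\{x_i:i>j\}\big)\ge\tfrac12\qquad(1\le j<N).$$
A space that is not superreflexive contains separated sequences of every finite length.

(iii) *The Efron–Stein inequality* [20, Theorem 3.1]. Let $Y$ be a bounded function of finitely many independent random variables. Let $Y^{(l)}$ be obtained by replacing the $l$-th variable with an independent copy. Then $\operatorname{Var}Y\le\sum_l\mathbb E(Y-Y^{(l)})_+^2$.

The next example shows that a counterexample has to be adapted to $f$.

**Example 1.** Let $(d_i)$ be dense in a separable space $X$, and let $f(x)=\sum_{i\geq1}2^{-i}(\|x-d_i\|-\|d_i\|)$. Take a subgradient $x^*$ of the convex function $g-2^{-i-1}\|\cdot-d_i\|$ at $d_i$. Then
$$G_{x^*}(s)-G_{x^*}(d_i)\ge2^{-i-1}\|s-d_i\|\qquad(s\in X).$$
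So $\pi_S^f$ is *constant* near $x^*$ whenever $d_i\in S$. Since $d_1$ is arbitrary, no single set is a counterexample for all $f$.

## 3. On $\pi_S^f$ for nonconvex sets

We first replace continuity by a growth condition. For $k\in\mathbb N$ put $\theta_k(t)=\psi(t/k)$. Let $\mathcal F_k$ consist of those $S\in\mathcal K$ for which there are $x\in S$ and $\|x^*\|\le k$ with
$$G_{x^*}(s)-G_{x^*}(x)\ge\theta_k(\|s-x\|)\qquad\text{for all }s\in S.\tag{2}$$

**Lemma 1.** *Let $f$ be continuous and real-valued. Then each $\mathcal F_k$ is closed in $\mathcal K$. If $S\in\mathcal K$ lies in no $\mathcal F_k$, then $\pi_S^f$ is nowhere $\omega$-continuous.*

**Proof.** Let $S_n\to S$, where $S_n$ satisfies (2) with $x_n,x_n^*$. Along a subsequence, $x_n\to x\in S$. Let $x^*$ be a weak\* cluster point of this subsequence of $(x_n^*)$. Every $s\in S$ is a limit of points $s_n\in S_n$, so (2) passes to the limit.

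Now suppose that $x\in\pi_S^f(x^*)$ and
$$\operatorname{dist}(x,\pi_S^f(y^*))\le C\omega(\|y^*-x^*\|)\qquad\text{for }\|y^*-x^*\|\le r.$$
Enlarge $C$ so that $C\ge1$ and $\operatorname{diam}S\le2C\omega(r)$. Fix $s\in S$ with $d=\|s-x\|>0$. Put $t=\omega^{-1}(d/2C)\le r$, and choose $\|u^*\|=1$ with $\langle u^*,s-x\rangle=d$. There is $x'\in\pi_S^f(x^*+tu^*)$ with $\|x'-x\|\le d/2$. The minimality of $x$ and of $x'$ gives
$$G_{x^*}(s)-G_{x^*}(x)\ge G_{x^*}(s)-G_{x^*}(x')\ge t\langle u^*,s-x'\rangle\ge\frac{td}2\ge\psi\Big(\frac d{2C}\Big).$$
Thus $S\in\mathcal F_k$ for $k\ge\max\{2C,\|x^*\|\}$. □

The following lemma connects Definition 3 with uniformly convex functions. We write
$$\Delta_\Phi(a,b)=\frac{\Phi(a)+\Phi(b)}2-\Phi\Big(\frac{a+b}2\Big).$$

**Lemma 2.** *(a) Let $Z$ be $X$ or a closed hyperplane of $X$. Suppose that a bounded function $\Phi$ on a ball of $Z$ of positive radius satisfies $\Delta_\Phi(a,b)\ge\psi(c\|a-b\|)$ for some $c>0$ and all $a,b$ in the ball. Then $X$ is $\omega$-convexifiable.*

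*(b) If $|\cdot|$ is as in Definition 3, then $\Phi=|\cdot|^2$ satisfies such an inequality on every ball of $X$.*

**Proof.** (a) Translate the centre of the ball to $0$. If $Z$ is a hyperplane, write $X=Z\oplus\mathbb Re$. By (1), the function $z+te\mapsto\Phi(z)+t^2$ satisfies the hypothesis on a small ball of $X$, with a smaller $c$. So we may assume that $Z=X$ and that the ball is $2\rho\mathbb B$.

Replacing $\Phi$ by $\frac12(\Phi(x)+\Phi(-x))-\Phi(0)$, we may also assume that $\Phi$ is even and $\Phi(0)=0$. Being bounded and midpoint convex, $\Phi$ is convex and $L$-Lipschitz on $\rho\mathbb B$ for some $L$. Moreover, $\Phi(x)=\Delta_\Phi(x,-x)\ge\psi(2c\|x\|)$.

Put $m=\psi(c\rho)$. The set $\{x\in\rho\mathbb B:\Phi(x)\le m\}$ lies in $\frac\rho2\mathbb B$. It is the unit ball of an equivalent norm $|\cdot|$, and $\Phi=m$ on the unit sphere of this norm. For $|a|,|b|\le1$, write $w=\frac{a+b}2=|w|v$ with $|v|=1$. Then
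$$\psi(c\|a-b\|)\le\Phi(v)-\Phi(w)\le L\rho(1-|w|).$$
By (1), this is the required estimate.

(b) Let $|a|\le|b|\le R$ and $d=|a-b|>0$. Put $w=\frac{a+b}2$ and $\sigma=\frac{|a|+|b|}2$. Then
$$\Delta_\Phi(a,b)=\tfrac14(|b|-|a|)^2+\sigma^2-|w|^2.$$
If $|b|-|a|\ge d/2$, this is at least $d^2/16$. Otherwise $a\ne0$, and $b'=|a|b/|b|$ satisfies $|a-b'|\ge d/2$. Hence
$$|w|\le\Big|\frac{a+b'}2\Big|+\frac{|b|-|a|}2\le\sigma-|a|\,\psi\Big(\frac{cd}{2|a|}\Big).$$
By (1), $\Delta_\Phi(a,b)\ge|a|^2\psi(cd/2|a|)\ge R^2\psi(cd/2R)$. Another application of (1) gives the assertion in both cases. □

We can now prove the positive result. It requires no convexity of $f$ or $S$.

**Lemma 3.** *Let $X$ be $\omega$-convexifiable. Let $f$ be lower semicontinuous with a continuous affine minorant, and let $S$ be a closed set meeting $\operatorname{dom}f$. Then $\pi_S^f$ is $\omega$-continuous at every point of a dense subset of $X^*$.*

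**Proof.** The space is reflexive by the Milman–Pettis theorem. Scale the norm of Definition 3 so that $|\cdot|\le\|\cdot\|$, and fix $x_0^*$. There is $A$ such that
$$G_{y^*}(x)-\epsilon|x|^2\ge\tfrac14\|x\|^2-A(1+\|x\|)\qquad(\|y^*-x_0^*\|\le1,\ 0\le\epsilon\le\tfrac14).$$
Comparison with a fixed point of $S\cap\operatorname{dom}f$ shows that all minimizers of these functions on $S$ lie in one ball $R\mathbb B$.

Let $0<\epsilon\le1/(4+4R)$. By Stegall's principle there is $\|v^*\|\le\epsilon$ such that $G_{x_0^*+v^*}-\epsilon|\cdot|^2$ has a minimizer $x$ on $S$. Let $j^*$ be a subgradient of $|\cdot|^2$ at $x$, and put $x^*=x_0^*+v^*+\epsilon j^*$. Then $\|x^*-x_0^*\|\le(1+2R)\epsilon\le\frac12$. For $s\in S$,
$$G_{x^*}(s)-G_{x^*}(x)\ge\epsilon\big(|s|^2-|x|^2-\langle j^*,s-x\rangle\big)\ge2\epsilon\,\Delta_{|\cdot|^2}(s,x).$$
Thus $\pi_S^f(x^*)=\{x\}$. By Lemma 2(b), the right side is at least $\psi(c\|s-x\|)$ on $R\mathbb B$, for some $c\in(0,1]$.

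If $\|y^*-x^*\|\le\frac12$ and $s\in\pi_S^f(y^*)$, then $s\in R\mathbb B$ and
$$\psi(c\|s-x\|)\le G_{x^*}(s)-G_{x^*}(x)\le\|y^*-x^*\|\,\|s-x\|.$$
By concavity of $\omega$, this gives $\|s-x\|\le c^{-2}\omega(\|y^*-x^*\|)$. Since $\epsilon$ can be arbitrarily small, the proof is complete. □

For the converse, we first construct one finite set that works against a whole class of *concave* functions.

**Lemma 4.** *Suppose that $X$ is not $\omega$-convexifiable, and let $Z$ be a closed hyperplane with unit ball $\mathbb B_Z$. Let $c,A,b,\rho>0$ with $2A\rho<b$, and put $Q=\rho\mathbb B_Z\times[-b,0]$. There is a nonempty finite set $E\subset Q$ with the following property. If $F$ is concave on $Q$, is $A$-Lipschitz in the first variable, and satisfies*
$$v'-v\le F(z,v')-F(z,v)\le A(v'-v)\qquad(v\le v'),$$
*then for every $(z,v)\in E$ there is $(z',v')\in E$ with*
$$F(z',v')-F(z,v)<\psi(c\|z'-z\|).$$

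**Proof.** Consider finite rooted trees with nodes labelled by points of $\rho\mathbb B_Z$. A node labelled $z$ is either a leaf or has two children labelled $z\pm d$, with $d\ne0$. Give each leaf weight $0$. Give every other node the weight
$$w=\psi(c\|d\|)+\tfrac12(w_++w_-),$$
where $w_\pm$ are the weights of its children.

Let $\Lambda(z)$ be the supremum of the root weights of the trees with root label $z$. Joining two trees gives
$$\Lambda(z)\ge\psi(c\|d\|)+\tfrac12\big(\Lambda(z+d)+\Lambda(z-d)\big).$$
If $\Lambda$ were bounded, Lemma 2(a) would apply to $-\Lambda$. Hence some tree has root weight greater than $Ab$. Passing to a subtree, we may assume that its root weight $w_0>Ab$ is the largest weight in the tree.

To a node with label $z$ and weight $w$, assign the point $(z,-bw/w_0)$. Let $E$ be the set of these points.

A leaf gives a point $(z,0)$, and the root gives a point $(z_0,-b)$. For these,
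$$F(z_0,-b)-F(z,0)\le2A\rho-b<0.$$
Any other node gives a point $(z,v)$ whose children give points $(z\pm d,v_\pm)$ with
$$\tfrac12(v_++v_-)=v+b\psi(c\|d\|)/w_0.$$
By concavity,
$$\tfrac12\big(F(z+d,v_+)+F(z-d,v_-)\big)\le F(z,v)+\frac{Ab}{w_0}\psi(c\|d\|)<F(z,v)+\psi(c\|d\|).$$
So one of the two children has the required property. □

The functions $G_{x^*}$ are convex, so Lemma 4 does not apply to them directly. In the next proof we use the value of a tilt of $g$ as a new coordinate. In that coordinate the relevant functions $G_{x^*}$ all become concave.

**Lemma 5.** *Suppose that $X$ is not $\omega$-convexifiable and that $f:X\to\mathbb R$ is continuous and convex. For every $k$, every open ball $W$ contains a nonempty finite set $T\notin\mathcal F_k$.*

**Proof.** Write $\theta=\theta_k$. Choose concentric closed balls $W_1\subset W_2\subset W$, the second of twice the radius of the first, such that $g$ is $L$-Lipschitz on $W_2$. We take $L\ge k$.

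*Step 1: a segment on which $g$ is almost affine.* Apply Lemma 2(a) to $g$ on $W_1$ with $c=1/(20k)$. Its hypothesis must fail. By (1), there are $x_0$ and $e\ne0$ such that $x_0\pm2e\in W_1$ and
$$g(x_0+2e)+g(x_0-2e)-2g(x_0)<\eta:=\theta(\|e\|)/12.$$
Let $Z$ be the kernel of a functional norming $e$. For $z\in Z$,
$$\|z+te\|\ge\max\{|t|\,\|e\|,\ \|z\|/2\}.\tag{3}$$
Let $\ell$ be a subgradient of $t\mapsto g(x_0+te)$ at $0$, and put
$$\varphi(z,t)=g(x_0+z+te)-g(x_0)-\ell t.$$
Then $0\le\varphi(0,t)\le\eta$ for $|t|\le2$.

Fix $\rho_0>0$, smaller than the radius of $W_1$, with $L\rho_0\le\eta/8$. From now on $\|z\|\le\rho_0$. We have $-\eta\le\varphi(z,t)\le2\eta$ for $|t|\le2$. By convexity, $\varphi(z,\cdot)$ is therefore $3\eta$-Lipschitz on $[-1,1]$.

For $\|x^*\|\le k$ put $\lambda=\ell-\langle x^*,e\rangle$. Then $|\lambda|\le2L\|e\|$, and
$$G_{x^*}(x_0+z+te)=G_{x^*}(x_0)+\varphi(z,t)+\lambda t-\langle x^*,z\rangle.\tag{4}$$

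*Step 2: the functionals with $\lambda\ge4\eta$.* Put $u(z,t)=\varphi(z,t)+4\eta t$ and $u_0=u(0,-\frac34)$. The function $u$ is convex and $L$-Lipschitz in $z$. Its difference quotients in $t\in[-1,1]$ are at least $\eta$. Therefore
$$u(z,-1)\le u_0-\eta/8,\qquad u(z,-\tfrac12)\ge u_0+\eta/8.$$
For $v\in[-\eta/8,0]$ there is thus a unique $\tau(z,v)\in[-1,-\frac12]$ with
$$u(z,\tau(z,v))=u_0+v.$$
Since $u$ is convex and increasing in $t$, the function $\tau$ is concave and increasing in $v$. Also,
$$|\tau(z,v)-\tau(z',v')|\le\big(L\|z-z'\|+|v-v'|\big)/\eta.$$
By (4), the function $F(z,v)=G_{x^*}(x_0+z+\tau(z,v)e)$ has the form
$$F(z,v)=G_{x^*}(x_0)+u_0+v+(\lambda-4\eta)\tau(z,v)-\langle x^*,z\rangle.$$
If $\lambda\ge4\eta$, it is concave. It then satisfies the other hypotheses of Lemma 4 with
$$A=(1+L)(1+2L\|e\|/\eta),$$
which does not depend on $x^*$.

Apply Lemma 4 with this $A$, with $b=\eta/8$ and $c=1/(2k)$, and with a sufficiently small $\rho\le\rho_0$. Set
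$$T_+=\{x_0+z+\tau(z,v)e:(z,v)\in E\}.$$
By (3), whenever $\lambda\ge4\eta$, every $x\in T_+$ admits $s\in T_+$ with
$$G_{x^*}(s)-G_{x^*}(x)<\theta(\|s-x\|).\tag{5}$$

*Step 3: the remaining functionals.* Replacing $e,\ell$ by $-e,-\ell$ gives a set $T_-$ with the same property for $\lambda\le-4\eta$. Its points have the form $x_0+z+te$ with $\frac12\le t\le1$. Let $T=T_+\cup T_-$.

Suppose that $x\in T_+$ and $\lambda<4\eta$, and take any $s\in T_-$. The $t$-coordinate of $s$ exceeds that of $x$ by a number in $[1,2]$. By (4) and (3),
$$G_{x^*}(s)-G_{x^*}(x)\le3\eta+8\eta+2k\rho_0<12\eta\le\theta(\|s-x\|).$$
The case $x\in T_-$, $\lambda>-4\eta$ is symmetric. Thus every $x\in T$ and $\|x^*\|\le k$ admit $s\in T$ satisfying (5), and $T\notin\mathcal F_k$. □

These lemmas give the first main result.

**Theorem 1.** *Let $X$ be a Banach space, $f:X\to\mathbb R$ a continuous convex function, and $\omega$ a modulus. The following are equivalent.*

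(i) *$X$ is $\omega$-convexifiable.*

(ii) *For every nonempty closed $S$, the operator $\pi_S^f$ is $\omega$-continuous at each point of a dense subset of $X^*$.*

(iii) *For every $S\in\mathcal K$, the operator $\pi_S^f$ is $\omega$-continuous at some point.*

*If these conditions fail, then $\pi_S^f$ is nowhere $\omega$-continuous for a typical $S\in\mathcal K$.*

**Proof.** Lemma 3 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear.

Suppose that (i) fails. Given $S\in\mathcal K$ and $\epsilon>0$, take a finite $\epsilon$-net $\{s_i\}\subset S$. By Lemma 5, choose finite sets $T_i\notin\mathcal F_k$ within distance $\epsilon$ of $s_i$. Their union is within Hausdorff distance $2\epsilon$ of $S$. It is not in $\mathcal F_k$, because (2) for the union would imply (2) for a set $T_i$ containing $x$.

Hence each $\mathcal F_k$ is closed and nowhere dense. Lemma 1 and Baire's theorem give the last assertion, which contradicts (iii). □

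## 4. On $\pi_S^f$ for convex sets

The sets of Lemma 5 are bent to fit $g$, and taking their convex hulls need not preserve (5). Instead we perturb a given $P\in\mathcal C$ to $P+T$, where $T$ is a small polytope. This requires control of all the functions $g(z+\cdot)$, $z\in P$, on the same polytope. It is essential that the bounds in the next two lemmas do not depend on the number of functions.

We say that $X$ *contains $\ell_p^N$ uniformly* if there is $D\ge1$ such that, for every $N$, some vectors $e_1,\dots,e_N\in X$ satisfy
$$D^{-1}\|c\|_p\le\Big\|\sum_lc_le_l\Big\|\le\|c\|_p\qquad(c\in\mathbb R^N).$$

**Lemma 6.** *Let $X$ contain $\ell_p^N$ uniformly with constant $D$, where $2<p<\infty$. Let $\epsilon,L>0$ and $n\in\mathbb N$, and let $u_1,\dots,u_J$ be convex and $L$-Lipschitz on $2\epsilon\mathbb B$. There is an affine map $w(a)=w_0+\sum_{i=1}^na_iv_i$ from $[0,1]^n$ into $\epsilon\mathbb B$ such that:*

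(i) *$\|v_i\|\ge\epsilon D^{-1}(4n)^{-1/p}$ for every $i$;*

(ii) *$\sum_i|\langle x^*,v_i\rangle|\le\epsilon\|x^*\|$ for every $x^*$;*

(iii) *$|u_j(w(a))-u_j(w(a'))|\le2\epsilon L/n$ for every $j$, whenever $a$ and $a'$ differ in only one coordinate.*

**Proof.** Take $N$ large and put $y_l=\epsilon N^{-1/p}e_l$. Then
$$\Big\|\sum_lc_ly_l\Big\|\le\epsilon\max_l|c_l|,\qquad\sum_l|\langle x^*,y_l\rangle|\le\epsilon\|x^*\|.\tag{6}$$
Let $\sigma_1,\dots,\sigma_N$ be independent random variables. Each takes the values $0$ and $n+1$ with probability $1/3$ each, and each value $1,\dots,n$ with probability $1/(3n)$. With the conventions $a_0=0$ and $a_{n+1}=1$, define
$$w(a)=\sum_la_{\sigma_l}y_l,\qquad\text{so that}\qquad v_i=\sum_{l:\,\sigma_l=i}y_l.$$
By (6), $w$ maps the cube into $\epsilon\mathbb B$ and (ii) holds. With probability tending to $1$ as $N\to\infty$, each value $1,\dots,n$ occurs at least $N/(4n)$ times. This gives (i).

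Fix $u=u_j$. For each $x\in\epsilon\mathbb B$ choose a subgradient $\xi(x)$ of $u$ at $x$, so that $\|\xi(x)\|\le L$. Put $U(a)=\mathbb E\,u(w(a))$.

*The mean.* Fix $a$, and let
$$m_l(i)=\mathbb E\big[\langle\xi(w(a)),y_l\rangle\mid\sigma_l=i\big].$$
Changing only $\sigma_l$ moves $w(a)$ along a line with direction $y_l$. Since $0\le a_i\le1$, monotonicity of the subdifferential gives
$$m_l(0)\le m_l(i)\le m_l(n+1).$$
The two outer conditions each have probability $1/3$. Hence $|m_l(i)|\le3\,\mathbb E|\langle\xi(w(a)),y_l\rangle|$. By (6), for $1\le i\le n$,
$$\big|\mathbb E\langle\xi(w(a)),v_i\rangle\big|=\frac1{3n}\Big|\sum_lm_l(i)\Big|\le\frac{\epsilon L}n.$$
Suppose that $a'$ differs from $a$ only in coordinate $i$. The subgradient inequality gives $U(a')-U(a)\ge-\epsilon L/n$. Exchanging $a$ and $a'$, we obtain
$$|U(a')-U(a)|\le\epsilon L/n.\tag{7}$$

*The variance.* Let $Y=u(w(a))$. The subgradient inequality gives $(Y-Y^{(l)})_+\le|\langle\xi(w(a)),y_l\rangle|$. By the Efron–Stein inequality and (6),
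$$\operatorname{Var}Y\le\big(L\max_l\|y_l\|\big)\,\epsilon L\le\epsilon^2L^2N^{-1/p}.$$

Both $u\circ w$ and $U$ are $\epsilon L$-Lipschitz for the maximum norm on the cube. Fix a finite $1/(8n)$-net of the cube, independent of $N$, and apply Chebyshev's inequality at its points. With probability tending to $1$,
$$\sup_a|u(w(a))-U(a)|\le\epsilon L/(2n)$$
holds for all $J$ functions simultaneously. Together with (7), this gives (iii). □

Outside the superreflexive class, the functions can be made almost constant on a whole simplex.

**Lemma 7.** *Suppose that $X$ is not superreflexive. Let $u_1,\dots,u_J$ be bounded convex functions on $\mathbb B$, and let $\kappa>0$ and $N\ge2$. There is a separated sequence of length $N$ on whose convex hull every $u_j$ has oscillation at most $\kappa$.*

**Proof.** First consider one function $u$, with oscillation $H$ on $\mathbb B$. Take an integer $m>H/\kappa$ and any separated sequence $(x_i)$ of length $N^m$. For an interval $I$ of indices, let $\mu(I)$ be the infimum of $u$ on $\operatorname{co}\{x_i:i\in I\}$.

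Starting with the full interval, split $I$ into $N$ equal consecutive intervals. If one of them has $\mu\ge\mu(I)+\kappa$, pass to it and repeat. This cannot happen $m$ times. So we reach an interval $I$ for which each of the $N$ pieces has, in its convex hull, a point with $u<\mu(I)+\kappa$. These $N$ points form a separated sequence, and $\mu(I)\le u<\mu(I)+\kappa$ on their convex hull.

The new convex hull lies inside the old one. We may therefore treat $u_1,\dots,u_J$ in turn, starting from a sufficiently long sequence given by James' theorem. □

We now obtain the second main result.

**Theorem 2.** *Let $X$ be a Banach space, $f:X\to\mathbb R$ a continuous convex function, and $\omega$ a modulus. Assume one of the following.*

(a) *$X$ contains $\ell_p^N$ uniformly for some $2<p<\infty$, and $\liminf_{t\to0}\omega(t)t^{-1/(p-1)}=0$.*

(b) *$X$ is not superreflexive.*

*Then $\pi_S^f$ is nowhere $\omega$-continuous for a typical $S\in\mathcal C$.*

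*If $X$ is strictly convex, these operators are single-valued and norm continuous on $X^*$. If, in addition, the dual norm is Fréchet differentiable away from $0$, then $M_{f,S}$ is $C^1$ on $X^*$.*

**Proof.** Fix $k$ and $P\in\mathcal C$, and write $\theta=\theta_k$. For all small $\epsilon>0$, the function $g$ is $L$-Lipschitz on $P+2\epsilon\mathbb B$ for some $L\ge k$. By Lemma 1 and Baire's theorem, it is enough to find a polytope $T\subset\epsilon\mathbb B$ with $P+T\notin\mathcal F_k$.

*Case (a).* The assumption on $\omega$ means that $\limsup_{t\to0}\psi(t)/t^p=\infty$. Since $\psi$ is increasing, we can choose $n$ with
$$\frac{4\epsilon L}n<\theta\Big(\frac{\epsilon}{2D}(4n)^{-1/p}\Big).\tag{8}$$
Let $z_1,\dots,z_J$ be an $\epsilon/(2n)$-net of $P$. Apply Lemma 6 to $u_j=g(z_j+\cdot)$, and put $T=w([0,1]^n)$. For every $z\in P$, changing one coordinate of $a$ changes $g(z+w(a))$ by at most $3\epsilon L/n$.

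Let $x=z+w(a)\in P+T$ and $\|x^*\|\le k$. By Lemma 6(ii), some $i$ satisfies $|\langle x^*,v_i\rangle|\le\epsilon L/n$. Move $a_i$ to a farthest endpoint of $[0,1]$. The resulting point $s\in P+T$ satisfies
$$\|s-x\|\ge\|v_i\|/2,\qquad G_{x^*}(s)-G_{x^*}(x)\le4\epsilon L/n.$$
By Lemma 6(i) and (8), inequality (2) fails.

*Case (b).* Put $\lambda_0=\frac12\theta(\epsilon/16)$. Choose $\rho\in(0,\frac12]$, then $n\in\mathbb N$, then $\kappa\in(0,\lambda_0)$, so that
$$2k\epsilon\rho<\lambda_0/4,\qquad k\epsilon/n+\kappa<\theta(\epsilon\rho/4).\tag{9}$$
Apply Lemma 7, with tolerance $\kappa/2$, to the functions $g(z_j+\epsilon\,\cdot)$, where $(z_j)$ is a finite $\kappa/(4L)$-net of $P$. We obtain a separated sequence $a,b,x_1,\dots,x_{2^n}$ such that, for every $z\in P$, the function $g(z+\epsilon\,\cdot)$ has oscillation at most $\kappa$ on its convex hull.

For a dyadic interval $I\subset\{1,\dots,2^n\}$ of length $2^{n-m}$, let $x_I$ be the average of the $x_i$ with $i\in I$, and put $t_I=m/(4n)$. Define
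$$w(I,t)=\epsilon\big[(1-\rho)((1-t)a+tb)+\rho x_I\big],$$
and let $T$ be the convex hull of all the points $w(I,t_I)$ and $w(I,1-t_I)$. The vector $e=\epsilon(1-\rho)(b-a)$ satisfies $\epsilon/4\le\|e\|\le2\epsilon$.

Fix $\|x^*\|\le k$ and put $\lambda=\langle x^*,e\rangle$. Since $T$ is symmetric in $a$ and $b$, we may assume that $\lambda\le0$. The maximum of $x^*$ on $T$ is then attained at some $w_1=w(I,t_I)$. We claim that there are $\gamma\geq0$, $\delta>0$ with $\gamma+\kappa<\theta(\delta)$, and two points of $T$ at distance at least $2\delta$ at which $x^*$ is within $\gamma$ of this maximum.

If $|\lambda|\le\lambda_0$, take the points $w_1$ and $w(I,1-t_I)$, with $\gamma=\lambda_0$ and $\delta=\epsilon/16$.

Suppose that $|\lambda|>\lambda_0$. Then $I$ is not a singleton. Otherwise $t_I=\frac14$, and the full interval $I_0$ would give
$$\langle x^*,w(I_0,0)-w_1\rangle\ge|\lambda|/4-2k\epsilon\rho>0.$$
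Let $I_\pm$ be the two halves of $I$, and put $w_\pm=w(I_\pm,t_{I_\pm})$. Then
$$\tfrac12(w_++w_-)=w_1+\frac e{4n},\qquad\|w_+-w_-\|\ge\frac{\epsilon\rho}2.$$
The two numbers $\langle x^*,w_1-w_\pm\rangle$ are nonnegative, and their sum is $|\lambda|/(2n)\le k\epsilon/n$. By (9), the claim holds with $\gamma=k\epsilon/n$ and $\delta=\epsilon\rho/4$.

Now let $x=z+w$ with $z\in P$ and $w\in T$. One of the two points in the claim, say $w'$, satisfies $\|w'-w\|\ge\delta$. For $s=z+w'$,
$$G_{x^*}(s)-G_{x^*}(x)\le\kappa+\gamma<\theta(\|s-x\|).$$
So (2) fails in this case as well.

*The last assertions.* If $X$ is strictly convex, then so is $g$. Hence $\pi=\pi_S^f$ is single-valued for $S\in\mathcal C$, and it is norm continuous by compactness of $S$. The function $h(x^*)=\max_S(x^*-g)$ satisfies
$$0\le h(y^*)-h(x^*)-\langle y^*-x^*,\pi(x^*)\rangle\le\langle y^*-x^*,\pi(y^*)-\pi(x^*)\rangle.$$
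Thus $h$ is $C^1$. Finally, $M_{f,S}=\|\cdot\|^2-2h$, and a Fréchet differentiable continuous convex function is $C^1$. □

Combining Theorem 2 with Lemma 3 gives sharp statements for convex sets. Let $q_X$ denote the infimum of the Rademacher cotypes of $X$.

**Corollary 1.** *Let $f:X\to\mathbb R$ be continuous and convex.*

(i) *$X$ is superreflexive if and only if there is one modulus $\omega$ such that, for every $S\in\mathcal C$, the operator $\pi_S^f$ is $\omega$-continuous at some point.*

(ii) *Let $X$ be an infinite-dimensional $L_p$ space, $2<p<\infty$, with any equivalent norm. For every nonempty closed $S$, the operator $\pi_S^f$ is $1/(p-1)$-Hölder at each point of a dense set. For a typical $S\in\mathcal C$, it is nowhere $\alpha$-Hölder for every $\alpha\in(1/(p-1),1]$.*

(iii) *Let $X$ be an infinite-dimensional UMD space, and let $0<\alpha\le1$. If $\alpha<1/(q_X-1)$, then for every nonempty closed $S$ the operator $\pi_S^f$ is $\alpha$-Hölder at each point of a dense set. If $\alpha>1/(q_X-1)$, it is nowhere $\alpha$-Hölder for a typical $S\in\mathcal C$.*

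**Proof.** (i) A superreflexive space has an equivalent $q$-uniformly convex norm for some finite $q$ [14]. Apply Lemma 3 and Theorem 2(b).

(ii) The usual norm of $L_p$ is $p$-uniformly convex, and $L_p$ contains $\ell_p$. Apply Lemma 3, and apply Theorem 2(a) to a sequence of exponents decreasing to $1/(p-1)$.

(iii) A UMD space has $q_X<\infty$. If it has cotype $q$, then it has martingale cotype $q$, and hence an equivalent $q$-uniformly convex norm [14, 21]. By the Maurey–Pisier theorem [22], $X$ contains $\ell_{q_X}^N$ uniformly. Apply Lemma 3 and Theorem 2(a). □

The last example stays within all the hypotheses of [7, Theorem 1].

**Example 2.** Let $X=\big(\sum_{n\ge2}\ell_n^n\big)_{\ell_2}$ and $f=0$. This space is reflexive and locally uniformly convex [23]. Hence it has the Kadec property and a Fréchet differentiable dual norm. It contains $\ell_\infty^n$ uniformly, so it is not superreflexive.

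Take a modulus with $\omega(t)=1/\log(1/t)$ near $0$. By Theorem 2, for a typical compact convex $S$ the function $M_{f,S}$ is $C^1$ and $\pi_S^f$ is single-valued and continuous on $X^*$. So all five conditions of [7, Theorem 1] hold with $U^*=X^*$. Nevertheless,
$$\limsup_{y^*\to x^*}\ \|\pi_S^f(y^*)-\pi_S^f(x^*)\|\,\log\frac1{\|y^*-x^*\|}=\infty\qquad\text{for every }x^*\in X^*.$$
In particular, $\pi_S^f$ is not Hölder continuous at any point, with any positive exponent.

## 5. Conclusion

For continuous convex $f$, the pointwise regularity that $\pi_S^f$ has for all closed sets is determined by the best moduli of convexity available under renorming. Neither the given norm nor $f$ can improve it. In particular, under the hypotheses of [7, Theorem 1], its continuity statement cannot be strengthened to any prescribed modulus, even at one point and even for compact convex sets.

One question remains open here: can $\mathcal K$ be replaced by $\mathcal C$ in Theorem 1 for every space and every modulus? Theorem 2 and Lemma 3 show that it can when $X$ is not superreflexive, and when $X$ is isomorphic to an $L_p$ space with $2<p<\infty$. For UMD spaces they settle every Hölder exponent in $(0,1]$ except possibly the critical one.
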